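\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\sl Proof\/}:\ }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cR}{\mathcal R}

\title{Can One Code Estimate Every Correlation Well?\\ An Area Law for Distributed Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the crossover probability $\theta$ of two binary symmetric sources from separately encoded messages. The encoders cannot learn $\theta$, so a single code determines the variance at all parameter values. We ask which variance curves are possible at a given rate, and we prove an integral law that every code obeys. At every rate, the law determines the achievable curves within a factor of $2$ when one source is uncompressed, and within a factor of $16$ when both are compressed at that rate. It gives the exact minimum rate for an infinite family of curves, including that of El Gamal and Lai. It also gives the exact asymptotic region for relative error over a wide parameter range: each unit of inverse relative variance costs one bit per octave. This last result holds for every family generated by a finite reversible Markov chain. As a consequence, the Alon--Matias--Szegedy sketch is optimal, including its leading constant, among all one-way protocols that estimate Hamming distance in relative mean square error.
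\end{abstract}

\section{Introduction}\label{sec:intro}

In multiterminal estimation, terminals $A$ and $B$ observe different components $X^n$ and $Y^n$ of an i.i.d.\ sample and describe them at limited rates to a fusion center $C$, which estimates a parameter $\theta$ of the joint distribution~\cite{zb,ab,ha}. For binary symmetric sources, El Gamal and Lai~\cite{el} showed that K\"orner--Marton coding~\cite{km} attains the centralized variance whenever both rates exceed the binary entropy $h(\theta)$. Hence Slepian--Wolf rates are not necessary.

This rate condition involves the unknown parameter. Both marginals are uniform, so neither encoder can check it. A code of fixed rate has a whole variance curve $V(\theta)$. The guarantee of~\cite{el} is ideal on part of the parameter range and says nothing elsewhere. The estimator of Han and Amari~\cite{ha} works on the whole range, at a loss.

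The question is therefore: \emph{which variance curves can a single code of rate $R$ have?} The closest converses do not address the tradeoff between parameter values. Hadar, Liu, Polyanskiy and Shayevitz~\cite{hlps} bound the risk near one value and find the minimax absolute error, which is governed by independent sources. Chen, Watanabe and Yu~\cite{cwy} find the best one-bit encoders at each fixed correlation, a problem raised in~\cite{amari}. Lower bounds for sketching~\cite{knw,bz} do combine many scales, but only up to constant factors. Pettie and Wang~\cite{pw} seek exact constants in cardinality estimation by comparing entropy with Fisher information, and their converse covers a restricted class of sketches.

In this paper, we give a constraint on the entire curve that holds for arbitrary encoders. Its simplest consequence is the \emph{area law}
\begin{equation}\label{eq:area}
\int_0^{1/2}\frac{\theta(1-\theta)(1-2\theta)}{V(\theta)}\,d\theta\le R_X ,
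\end{equation}
where $R_X$ is the rate of terminal $A$ in nats. The full constraint (Theorem~\ref{thm:converse}) is tight in three senses.
\begin{itemize}
\item Every curve that it allows is achievable within a factor of $2$ if $C$ knows $Y^n$, and within a factor of $16$ if both terminals use the given rate (Theorem~\ref{thm:ach}).
\item It gives the exact minimum rate for a three-parameter family of curves (Theorem~\ref{thm:exact}). In particular, the Han--Amari estimator with $Y^n$ uncompressed cannot be uniformly improved. Also, a code of rate $h(\theta_0)$ with the centralized performance below $\theta_0$ has infinite variance index almost everywhere on $(\theta_0,1/2)$.
\item It gives the exact asymptotic rate for every continuous specification of relative error on a logarithmic parameter scale (Theorem~\ref{thm:log}).
\end{itemize}
We further show that estimating the Hamming distance of two $n$-bit strings with relative mean square error $2/(d+2)$ takes $\frac d2\log_2(n/d)+O(d)$ bits of one-way communication, uniformly in $d$ (Theorem~\ref{thm:ams}). This is the cost of the sketch of Alon, Matias and Szegedy~\cite{ams} with $d$ counters. To our knowledge, only the order of magnitude was known.

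The key idea is to regard $\theta$ as the running time of a Markov chain that carries $X^n$ to $Y^n$. The message is then a clock, and the precision of a clock is limited by the information it dissipates. This principle comes from stochastic thermodynamics. Inequality~\eqref{eq:cs} below is a jump-process form of an inequality of Ito and Dechant~\cite{id} for diffusions, written with the pseudo-entropy production of~\cite{shiraishi}. A single-time bound of the same kind is in~\cite{nh}. We combine it with the generalized area theorem of coding theory~\cite{mmru}, so that all parameter values are charged to the same message. Our codes are built from known parts~\cite{el,ha,ams,hb,kor}. The contribution is the resulting law for distributed estimation and the proofs of its tightness.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:binary} treats binary symmetric sources. Section~\ref{sec:ext} extends the results to reversible families and to worst-case inputs. Section~\ref{sec:num} gives a numerical comparison, and Section~\ref{sec:concl} concludes.

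\section{Problem Formulation}\label{sec:form}

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ pairs of uniform bits with $\Pr(X_i\ne Y_i)=\theta\in(0,1/2)$, and write $\rho=1-2\theta$. Up to complementing $Y$, this is either half of the binary family in~\cite{el}. Information is measured in nats unless bits are specified.

A \emph{code} is a sequence, indexed by $n$, of encoders $g_1(X^n)$, $g_2(Y^n)$ and estimators $\hat\theta=\psi(g_1,g_2)$, none of which depends on $\theta$. Its rates and its \emph{variance index} are
\[
R_X=\limsup_n\frac{\ln\|g_1\|}{n},\qquad R_Y=\limsup_n\frac{\ln\|g_2\|}{n},\qquad
V(\theta)=\limsup_n\, n\,\E_\theta(\hat\theta-\theta)^2 ,
\]
where $\|g\|$ is the size of the range of $g$. We count the squared bias in $V$ and assume no regularity of the estimator. Since superefficiency is possible on null sets, we compare curves almost everywhere (a.e.).

A \emph{profile} is a nonincreasing function $q:(0,1/2)\to[0,1]$. To each profile we attach a rate and a curve:
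\begin{align}
\cR(q)&=\int_0^{1/2}G(\theta,q(\theta))\,d\theta,\qquad G(\theta,q)=\sqrt q\,\ln\frac{1+\rho\sqrt q}{1-\rho\sqrt q}=\sum_{k\ge1}\frac{2\rho^{2k-1}q^k}{2k-1},\\
V_q(\theta)&=\rho^2\int_0^\theta\frac{ds}{(1-2s)^3\,q(s)}\in(0,\infty].
\end{align}
The profile $q\equiv1$ has rate $\ln2$ and the centralized curve $\theta(1-\theta)$.

We will also regard profiles as functions of $z=\rho^{-2}-1\in(0,\infty)$, for which $d\theta=\rho^3dz/4$. With $Q(z)=\int_0^z dx/q(x)$, we have
\begin{equation}\label{eq:z}
\cR(q)=\sum_{k\ge1}\frac1{2(2k-1)}\int_0^\infty\frac{q^k\,dz}{(1+z)^{k+1}},\qquad
V_q=\frac{\rho^2Q}{4},\qquad
\bar q:=\frac{\theta(1-\theta)}{V_q}=\frac zQ .
\end{equation}
The efficiency $\bar q$ is the running harmonic mean of $q$, so it is also a profile.

\section{Binary Symmetric Case}\label{sec:binary}

We proceed in four steps: 1) we bound the Fisher information of an arbitrary message at every block length; 2) we deduce the converse; 3) we construct codes for every profile; 4) we identify cases in which the bounds meet.

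\subsection{Step 1: Bounding the Fisher Information}

\begin{theorem}\label{thm:fisher}
Let $W$ be any function of $X^n$, and let $J(\theta)$ be the Fisher information of $(W,Y^n)$. There is a profile $q$ such that
\[
n\cR(q)\le H(W)\qquad\text{and}\qquad J(\theta)\le n/V_q(\theta)\quad\text{for all }\theta\in(0,1/2).
\]
\end{theorem}

\begin{pf}
\textbf{The Markov Chain:} Put $t=-\ln\rho$, so that $d\theta=\rho\,dt/2$. Then $Y^n$ is the state at time $t$ of the chain that starts at $X^n$ and flips each coordinate at rate $1/2$. Denote its jump rates by $\nu(y,y')$ and its stationary law by $\pi$. Up to~\eqref{eq:diss}, we use only that the chain is irreducible and reversible.

Let $p_t(w,y)$ be the PMF of $(W,Y^n)$. It is positive for $t>0$ and $w$ in the range of $W$. An \emph{edge} consists of a value $w$ and an unordered pair $\{y,y'\}$ with $\nu(y,y')>0$. Orient each edge arbitrarily, and write
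\[
F=p_t(w,y)\nu(y,y'),\qquad F'=p_t(w,y')\nu(y',y),\qquad \nabla f=f(w,y')-f(w,y).
\]
With dots denoting derivatives in $t$, the forward equation states that for every $f$,
\begin{equation}\label{eq:fwd}
\sum_{w,y}\dot p f=\sum_{\rm edges}(F-F')\nabla f .
\end{equation}

\noindent\textbf{Decay of the Fisher Information:} Let $\phi=\dot p/p$ and $K(t)=\sum p\phi^2$. On an edge, let $\phi,\phi'$ denote the values at its two ends. Taking $f=\phi$ in~\eqref{eq:fwd} gives $K=\sum(F-F')\nabla\phi$. The function $\dot p=p\phi$ also solves the forward equation. Hence
\[
\dot K=2\sum\ddot p\,\phi-\sum\dot p\,\phi^2
=\sum_{\rm edges}\big[2(F\phi-F'\phi')-(F-F')(\phi+\phi')\big]\nabla\phi
=-\sum_{\rm edges}(F+F')(\nabla\phi)^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
K^2\le-\dot K\,S,\qquad S(t):=\sum_{\rm edges}\frac{(F-F')^2}{F+F'} .
\end{equation}
The function $K$ is nonincreasing. If $K(t)>0$, then $K$ and $S$ are positive on $(0,t]$ and $\frac{d}{dt}(1/K)\ge1/S$ there. Thus, in all cases,
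\begin{equation}\label{eq:int}
\frac1{K(t)}\ge\int_0^t\frac{ds}{S(s)} .
\end{equation}

\noindent\textbf{Decay of the Mutual Information:} Take $f=\ln(p/\pi)$ in~\eqref{eq:fwd}. The left side is $\frac d{dt}I(W;Y^n)$, and reversibility gives $\nabla f=\ln(F'/F)$. Since $0\le I(W;Y^n)\le H(W)$,
\begin{equation}\label{eq:diss}
H(W)\ge\int_0^\infty\sum_{\rm edges}(F-F')\ln\frac F{F'}\,dt .
\end{equation}

\noindent\textbf{The Profile:} Let $Y_{\sim i}$ be $Y^n$ with its $i$th coordinate removed, and define
\[
m_i=\E_\theta[(-1)^{X_i}\mid W,Y_{\sim i}],\qquad q(\theta)=\frac1n\sum_{i=1}^n\E_\theta m_i^2 .
\]
Increasing $\theta$ degrades $Y_{\sim i}$, so $q$ is a profile by Jensen's inequality. On an edge in direction $i$, we have $F+F'=\frac12\Pr(w,y_{\sim i})$ and
\[
\frac{F-F'}{F+F'}=\pm\E_\theta[(-1)^{Y_i}\mid w,y_{\sim i}]=\pm\rho\,m_i .
\]
Therefore $S=n\rho^2q/2$. Since $J=4K/\rho^2$, \eqref{eq:int} becomes $1/J\ge V_q/n$. The integrand in~\eqref{eq:diss} equals $\frac\rho2\sum_i\E_\theta G(\theta,m_i^2)$. This is at least $\frac{n\rho}2G(\theta,q)$, because $G$ is convex in its second argument. Hence $H(W)\ge n\cR(q)$.
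\end{pf}

To use Theorem~\ref{thm:fisher}, we need to compare profiles. The following lemma combines a standard majorization argument with an inequality of Hardy type~\cite{hlp}.

\begin{lemma}\label{lem:compare}
Let $q$ and $q_0$ be profiles.

(i) If $V_q\le V_{q_0}$ a.e., then $\cR(q)\ge\cR(q_0)$, with equality only if $q=q_0$ a.e.

(ii) We have
\begin{equation}\label{eq:hardy}
\cR(q)\ge\cR(\bar q/2)\ge\frac14\int_0^\infty\frac{\bar q\,dz}{(1+z)^2}=\int_0^{1/2}\frac{\theta(1-\theta)\rho}{V_q}\,d\theta .
\end{equation}
\end{lemma}

\begin{pf}
All integrals are in the variable $z$. We use the following fact. If $\int_0^zf\ge0$ for all $z\le Z$, then $\int_0^Z\omega f\ge0$ for every bounded nonincreasing $\omega\ge0$. Indeed, such an $\omega$ is a mixture of indicators of initial intervals.

Suppose that two profiles satisfy
\begin{equation}\label{eq:maj}
\int_0^z(q-q_0)\ge0\quad\text{for all }z .
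\end{equation}
We have $q^k-q_0^k\ge kq_0^{k-1}(q-q_0)$. Applying the fact with $\omega=kq_0^{k-1}(1+z)^{-k-1}$ to each term in~\eqref{eq:z} gives $\cR(q)\ge\cR(q_0)$. For $k=2$ the pointwise slack is $(q-q_0)^2$, so equality forces $q=q_0$ a.e. It remains to verify~\eqref{eq:maj} in each case.

For (i), the hypothesis holds everywhere by left continuity. It gives $\int_0^z(1/q_0-1/q)\ge0$ wherever $q_0(z)>0$. Since $q-q_0\ge q_0^2(1/q_0-1/q)$, the fact with $\omega=q_0^2$ gives~\eqref{eq:maj} on this interval. Beyond it $q_0=0$, so~\eqref{eq:maj} persists.

For (ii), on the interval where $Q$ is finite we have, a.e.,
\[
q-\frac{\bar q}2-\frac14\frac{d}{dz}\Big(\frac{z^2}{Q}\Big)=\frac{(2q-\bar q)^2}{4q}\ge0 .
\]
Also $0\le z^2/Q\le z$. Integration gives~\eqref{eq:maj} with $q_0=\bar q/2$ on this interval, and beyond it $\bar q=0$. The second inequality in~\eqref{eq:hardy} keeps only the term $k=1$ of~\eqref{eq:z}.
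\end{pf}

Theorem~\ref{thm:fisher} and~\eqref{eq:hardy} give, at every block length,
\begin{equation}\label{eq:finitearea}
\int_0^{1/2}\theta(1-\theta)(1-2\theta)J(\theta)\,d\theta\le H(W).
\end{equation}

\subsection{Step 2: The Converse}

Let $J_n$ be the Fisher information of $(g_1(X^n),Y^n)$. The estimator is a function of this pair, whatever the value of $R_Y$. We first record a version of the classical fact that superefficiency is confined to null sets.

\begin{lemma}\label{lem:vt}
Fix a subsequence of block lengths and a measurable function $U$. Suppose that for a.e.\ $\theta_0$ and every $0<c<U(\theta_0)$, there is a neighborhood of $\theta_0$ on which $J_n\le n/c$ for all large $n$ in the subsequence. Then $V\ge U$ a.e.
\end{lemma}

\begin{pf}
Otherwise there are $c'<c$ and $n_0$ for which the set
\[
E=\{\theta:\ U(\theta)>c,\ \ n\E_\theta(\hat\theta-\theta)^2\le c'\text{ for all }n\ge n_0\}
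\]
has positive measure. Choose a density point $\theta_0\in E$ at which the hypothesis holds. Fix $\tau>0$, put $\delta=\tau/\sqrt n$, and project $\hat\theta$ onto $[\theta_0-\delta,\theta_0+\delta]$. For parameters in this interval, $n$ times the risk is at most $c'$ on $E$ and at most $4\tau^2$ elsewhere.

Give the interval the prior density $\delta^{-1}\cos^2(\pi(\theta-\theta_0)/2\delta)$. The prior mass outside $E$ tends to zero, so $n$ times the Bayes risk is at most $c'+o(1)$. The van Trees inequality~\cite{gl} bounds the Bayes risk below by $(\sup J_n+\pi^2/\delta^2)^{-1}$, where the supremum is over the interval. Hence $c'\ge(1/c+\pi^2/\tau^2)^{-1}$, which is false for large $\tau$.
\end{pf}

\begin{theorem}\label{thm:converse}
For every code there is a profile $q$ such that
\[
\cR(q)\le R_X\qquad\text{and}\qquad V\ge V_q\ \text{ a.e.}
\]
In particular,~\eqref{eq:area} holds. Moreover, if $V\le V_{q_0}$ a.e.\ for a profile $q_0$, then $R_X\ge\cR(q_0)$, and equality forces $V=V_{q_0}$ a.e. The same statements hold for $R_Y$.
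\end{theorem}

\begin{pf}
Let $q_n$ be the profile given by Theorem~\ref{thm:fisher} for $W=g_1(X^n)$. By Helly's selection theorem, a subsequence converges pointwise to a profile $q$. Fatou's lemma gives $\cR(q)\le R_X$ and $\liminf V_{q_n}\ge V_q$ along this subsequence.

Let $c<V_q(\theta_0)$. The functions $V_{q_n}/\rho^2$ are nondecreasing, and $V_q$ is left continuous. Using the lower limit at a point just to the left of $\theta_0$, we find that $V_{q_n}\ge c$ on a neighborhood of $\theta_0$ for all large $n$ in the subsequence. Lemma~\ref{lem:vt} now gives $V\ge V_q$ a.e. The remaining claims follow from Lemma~\ref{lem:compare} and the symmetry between $X$ and $Y$.
\end{pf}

The next result shows what the centralized performance costs at other parameter values. It parallels the failure of capacity-achieving codes on channels worse than their design channel~\cite{pss}.

\begin{corollary}\label{cor:threshold}
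Suppose that $V=\theta(1-\theta)$ a.e.\ on $(0,\theta_0)$, and let $\rho_0=1-2\theta_0$. Then $R_X\ge h(\theta_0)$, and for a.e.\ $\theta\in(\theta_0,1/2)$,
\[
V(\theta)\ge\frac{\rho_0^2-\rho^2-\rho^2\ln(\rho_0^2/\rho^2)}{8\,(R_X-h(\theta_0))} .
\]
The numerator is positive, so $V=\infty$ a.e.\ on this interval if $R_X=h(\theta_0)$.
\end{corollary}

\begin{pf}
The profile in Theorem~\ref{thm:converse} must equal $1$ on $(0,\theta_0)$, and this part contributes $h(\theta_0)$ to $\cR(q)$. Since $G\ge2\rho q$ and $q$ is nonincreasing,
\[
R_X-h(\theta_0)\ge\tfrac12\,q(s)\big(\rho_0^2-(1-2s)^2\big)\quad\text{for }s>\theta_0 .
\]
Insert this bound in $V_q$ and substitute $x=(1-2s)^2$. The numerator in the claim is $\rho^2\int_{\rho^2}^{\rho_0^2}(\rho_0^2-x)x^{-2}dx$.
\end{pf}

\subsection{Step 3: Achievability}

In the codes below, the terminals also send $\lceil n^{3/4}\rceil$ uncoded samples, which costs no rate. Their disagreement frequency is a pilot estimate $\tilde\theta$. Final estimates are projected onto $[0,1/2]$, so events of probability $o(1/n)$ do not affect $V$. By Hoeffding's inequality, the pilot and all our estimators leave any fixed neighborhood of $\theta$ with probability $o(1/n)$. A smooth change of parameter therefore multiplies $V$ by the squared derivative.

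We begin with a construction for two encoders. A \emph{layer} $(\alpha,\ell,r)$ uses a fraction $\alpha$ of the remaining samples, divided into blocks of length $\ell$. Each terminal sends the number of ones in each block modulo $r\ge2$, at rate $(\alpha/\ell)\ln r$. For a block, let $\Delta=\sum_i(X_i-Y_i)$. Terminal $C$ can compute $T=\cos(2\pi\Delta/r)$. The differences $X_i-Y_i$ equal $\pm1$ with probability $\theta/2$ each, so
\[
\mu(\theta):=\E_\theta T=(1-\kappa\theta)^\ell,\qquad \kappa=1-\cos(2\pi/r).
\]
Define the \emph{precision} of the layer as $\Lambda(\theta)=(\alpha/\ell)\,\mu'(\theta)^2/\Var_\theta T$.

\begin{lemma}\label{lem:layers}
Finitely many layers with $\sum_j\alpha_j\le1$ achieve $V\le1/\sum_j\Lambda_j$ on $(0,1/2)$.
\end{lemma}

\begin{pf}
Use disjoint samples for the nonempty layers, and let $\bar T_j$ be the average of $T$ in layer $j$. For $\tilde\theta\in(0,1/2)$, put
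\[
\hat\theta=\tilde\theta+\sum_jc_j(\tilde\theta)\big(\bar T_j-\mu_j(\tilde\theta)\big),\qquad c_j=\frac{\Lambda_j}{\mu_j'\sum_i\Lambda_i}.
\]
Otherwise put $\hat\theta=0$. The $c_j$ are smooth on $(0,1/2)$ and satisfy $\sum_jc_j\mu_j'=1$. Given $\tilde\theta$ near $\theta$, the bias is therefore $O((\tilde\theta-\theta)^2)$, whose mean square is $O(n^{-3/2})$. Also, $n$ times the conditional variance is bounded and tends to $1/\sum_j\Lambda_j(\theta)$ as $n\to\infty$ and $\tilde\theta\to\theta$.
\end{pf}

\begin{theorem}\label{thm:ach}
Let $q$ be a profile, $\eta>0$ and $R=\cR(q)+\eta$. Each of the following bounds is achieved a.e.\ by some code.

(a) $V\le(1+\eta)\,\theta(1-\theta)/q$, with $R_X\le R$ and $Y^n$ uncompressed.

(b) $V\le2(1+\eta)V_q$, with $R_X\le R$ and $Y^n$ uncompressed.

(c) $V\le16V_q$, with $R_X=R_Y\le R$.
\end{theorem}

\begin{pf}
For (a), we combine the layered binning of~\cite{hb} with the estimator of~\cite{ha}. At an arbitrarily small cost in rate, we increase $q$ to a positive step function. Thus let $q=\gamma_j^2$ on $(\theta_{j-1},\theta_j)$, where $0=\theta_0<\dots<\theta_N=1/2$. Put $d_j=(1-\gamma_j)/2$ and $\gamma_{N+1}=0$.

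\noindent\textbf{Code Generation:} A uniform bit is successively refinable under Hamming distortion~\cite{ec}. That is, for each $\delta>0$ there are $m$ and maps $u_j:\{0,1\}^m\to\{0,1\}^m$ with expected distortion at most $d_j+\delta$ per letter, such that $W_j=(u_j,\dots,u_N)(X^m)$ has entropy at most $m(\ln2-h(d_j)+\delta)$. Hence, as $\delta\to0$,
\[
\tfrac1mH(X^m|W_j)\to h(d_j),\qquad \tfrac1mH_\theta(Y^m|W_j)\to h\big(\tfrac{1-\rho\gamma_j}2\big).
\]
Both upper bounds follow from Fano's inequality. The first lower bound follows from the bound on $H(W_j)$. The second follows from Mrs.\ Gerber's lemma~\cite{wz}, by which $H(X^m|W)\ge mh(\frac{1-\gamma}2)$ implies $H_\theta(Y^m|W)\ge mh(\frac{1-\rho\gamma}2)$. Subtracting the two limits gives
\begin{equation}\label{eq:wz}
\tfrac1mH_\theta(W_j|Y^m)\to h\big(\tfrac{1-\rho\gamma_j}2\big)-h(d_j)=\int_0^\theta G(s,\gamma_j^2)\,ds .
\end{equation}

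\noindent\textbf{Encoding:} Terminal $A$ applies $u_j$ block by block and obtains a sequence $U_j^n$. It bins this sequence at a rate slightly above $\frac1mH_{\theta_j}(W_j|W_{j+1},Y^m)$, where $W_{N+1}$ is constant. By~\eqref{eq:wz}, the total rate is arbitrarily close to
\[
\sum_j\int_0^{\theta_j}\big(G(s,\gamma_j^2)-G(s,\gamma_{j+1}^2)\big)ds=\cR(q).
\]
It also sends the integers $s_j=\sum_i(-1)^{U_{j,i}+X_i}$, using $O(\log n)$ bits.

\noindent\textbf{Decoding:} Let $\theta\in(\theta_{j-1},\theta_j)$. The pilot identifies $j$. Universal Slepian--Wolf codes have exponentially small error whenever the rate exceeds the true conditional entropy~\cite{csiszar}. These entropies are nondecreasing in $\theta$. Hence $C$ recovers $U_N^n,\dots,U_j^n$ in turn, with error probability $o(1/n)$.

\noindent\textbf{Estimation:} Put $\hat\rho=s_j^{-1}\sum_i(-1)^{U_{j,i}+Y_i}$ and $\hat\theta=(1-\hat\rho)/2$. Given $X^n$, this estimator is unbiased with variance $n\theta(1-\theta)/s_j^2$. Except with exponentially small probability, $s_j\ge n(\gamma_j-3\delta)$. Taking $\delta$ small proves (a).

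Part (b) is part (a) applied to the profile $\bar q/2$, by~\eqref{eq:hardy}.

For (c), we use parities of several lengths, as in~\cite{kor}. A layer $(\alpha,\ell,2)$ has
\[
\theta(1-\theta)\Lambda=\frac{\alpha\ell\rho^{2\ell-2}(1-\rho^2)}{1-\rho^{2\ell}}\ge\alpha(1+z)^{-(\ell-1)},
\]
which is at least $\alpha/e$ when $(\ell-1)z\le1$. Let $a_0=0$ and $a_N=1$. For $0<\ell<N$, let $a_\ell$ be the value of $\bar q$ at $z=1/\ell$. Use the layers $(\alpha_\ell,\ell,2)$, $1\le\ell\le N$, with $\alpha_\ell=(a_\ell-a_{\ell-1})/(8\ln2)$.

Given $z$, the layers with $\ell\le\min(N,\lceil1/z\rceil)$ yield $\theta(1-\theta)/V\ge\bar q/(8e\ln2)\ge\bar q/16$. For the rate, note that $\bar q\ge\sum_{\ell<N}(a_\ell-a_{\ell-1})\mathbf 1\{z\le1/\ell\}$. Thus~\eqref{eq:hardy} gives
\[
\cR(q)\ge\sum_{\ell<N}\frac{a_\ell-a_{\ell-1}}{4(\ell+1)}\ge\sum_{\ell<N}\frac{\alpha_\ell\ln2}{\ell}.
\]
The last layer adds at most $1/(8N)$, which is below $\eta$ for large $N$.
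\end{pf}

\subsection{Step 4: Exact Rates}

\begin{theorem}\label{thm:exact}
Let $\ell\ge1$ be an integer, $\gamma\in(0,1]$, $\theta_0\in(0,1/2]$ and $\rho_0=1-2\theta_0$. The infimum of $R_X$ over all codes with
\begin{equation}\label{eq:curve}
V(\theta)\le\frac{1-\rho^{2\ell}}{4\ell\gamma^2\rho^{2\ell-2}}\quad\text{a.e.\ on }(0,\theta_0)
\end{equation}
equals
\begin{equation}\label{eq:rate}
\frac1\ell\Big[h\Big(\frac{1-\gamma\rho_0^\ell}2\Big)-h\Big(\frac{1-\gamma}2\Big)\Big].
\end{equation}
For $\gamma=1$, it is approached with $R_Y=R_X$. Any code with $R_X$ equal to~\eqref{eq:rate} that satisfies~\eqref{eq:curve} has equality a.e.\ in~\eqref{eq:curve}, and $V=\infty$ a.e.\ on $(\theta_0,1/2)$.
\end{theorem}

\begin{pf}
Let $q_0=\gamma^2\rho^{2\ell-2}\mathbf 1\{\theta<\theta_0\}$. Direct integration shows that $\cR(q_0)$ is~\eqref{eq:rate}. It also shows that $V_{q_0}$ is the right side of~\eqref{eq:curve} below $\theta_0$, and is infinite above $\theta_0$. Theorem~\ref{thm:converse} gives the lower bound and the last assertion.

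For achievability, each terminal replaces every block of length $\ell$ by its parity. This gives $\lfloor n/\ell\rfloor$ samples of binary symmetric sources with parameter $\vartheta=(1-\rho^\ell)/2$. Let $\vartheta_0=(1-\rho_0^\ell)/2$. If $\gamma=1$, apply the code of~\cite{el}, which has variance index $\vartheta(1-\vartheta)$ on $(0,\vartheta_0)$ when both rates exceed $h(\vartheta_0)$. If $\gamma<1$, apply Theorem~\ref{thm:ach}(a) with a profile that is a constant slightly above $\gamma^2$ on $(0,\vartheta_0)$ and zero elsewhere. In both cases the rate per original sample approaches~\eqref{eq:rate}. Since $d\vartheta/d\theta=\ell\rho^{\ell-1}$, changing the parameter gives~\eqref{eq:curve}.
\end{pf}

The case $\ell=\gamma=1$ is the curve of~\cite{el}. The case $\ell=1$, $\theta_0=1/2$ is the curve of the Han--Amari estimator with $Y^n$ uncompressed. Neither curve can be improved on a set of positive measure, at its minimum rate, without being worsened elsewhere.

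When $\theta$ may vary over many orders of magnitude, the natural criterion is relative error. In this regime we obtain the whole region.

\begin{theorem}\label{thm:log}
Let $g:[0,1]\to[0,\infty)$ be continuous, and let $c=c(L)>0$ satisfy $ce^L\to0$ as $L\to\infty$. Let $R^*(L)$ be the infimum of $R_X=R_Y$ over all codes with
\begin{equation}\label{eq:target}
\frac{\theta^2}{V(\theta)}\ge c\,g\Big(\frac{\ln(1/\theta)}L\Big)\quad\text{a.e.\ on }(e^{-L},1/2).
\end{equation}
Then
\[
\lim_{L\to\infty}\frac{R^*(L)}{cL}=\int_0^1g(u)\,du .
\]
The limit is the same if only $R_X$ is constrained.
\end{theorem}

\begin{pf}
\textbf{Converse:} Substitute $\theta=e^{-Lu}$ in~\eqref{eq:area} and use $(1-\theta)(1-2\theta)\ge1-3\theta$. This gives
\[
R_X\ge cL\int_{(\ln2)/L}^1(1-3e^{-Lu})g(u)\,du=cL\Big(\int_0^1g-O(1/L)\Big).
\]

\noindent\textbf{Achievability:} Fix an integer $N$ and a large constant $\Gamma$. For $1\le j\le N$, let $g_j$ be the maximum of $g$ on $[(j-1)/N,j/N]$. Layer $j$ will serve $\theta\in[e^{-jL/N},e^{-(j-1)L/N}]$. It uses
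\[
\ell=\ell_j=\lceil\Gamma e^{jL/N}\rceil,\qquad r=\lceil\Gamma e^{L/(2N)}\rceil .
\]
On this interval, $\ell\theta\ge\Gamma$ and $\ell\kappa\theta\le x:=4\pi^2/\Gamma$.

Put $T^*=(1-T)/\kappa$. Since $|\sin k\beta|\le|k||\sin\beta|$ for integers $k$, we have $0\le T^*\le\Delta^2$. Therefore
\[
\tfrac{d}{d\theta}\E T^*=\ell(1-\kappa\theta)^{\ell-1}\ge\ell(1-x),\qquad
\E T^*\ge\ell\theta(1-x),\qquad
\E (T^*)^2\le\E\Delta^4\le\ell\theta+3\ell^2\theta^2 .
\]
The precision is unchanged by an affine transformation of $T$, so
\[
\theta^2\Lambda_j\ge\frac{\alpha_j}{\ell_j}\,\beta_\Gamma,\qquad \beta_\Gamma=\frac{(1-x)^2}{3+1/\Gamma-(1-x)^2}.
\]
Choose $\alpha_j=cg_j\ell_j/\beta_\Gamma$. These fractions sum to at most $1$ for large $L$, because $ce^L\to0$. Lemma~\ref{lem:layers} gives~\eqref{eq:target}, at a rate of at most
\[
\frac c{\beta_\Gamma}\sum_{j=1}^Ng_j\Big(\frac L{2N}+\ln2\Gamma\Big).
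\]
Divide by $cL$ and let $L\to\infty$. Then let $N,\Gamma\to\infty$, and note that $\beta_\Gamma\to1/2$.
\end{pf}

For constant $g$, this says that the best uniform relative mean square error is asymptotically the number of octaves covered divided by the number of bits sent per terminal. The quantize-and-bin guarantee of Theorem~\ref{thm:ach}(a) would require twice this rate, since $G\ge2\rho q$.

\section{Extension}\label{sec:ext}

\subsection{Reversible Families}

Let $\mathcal L$ generate an irreducible reversible Markov chain on a finite alphabet with at least two letters, and let $\pi$ be its stationary law. Consider the family $P_t(x,y)=\pi(x)e^{t\mathcal L}(x,y)$ with unknown $t>0$. The $M$-ary family of~\cite{el} with $\theta<1/M$ has this form after $Y$ is relabeled. There the chain resamples its letter uniformly at rate $1$, and $\theta=(1-e^{-t})/M$.

\begin{theorem}\label{thm:rev}
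Every code for such a family satisfies
\[
\int_0^\infty \frac{t\,dt}{V(t)}\le\min(R_X,R_Y).
\]
Theorem~\ref{thm:log} holds with $t$ in place of $\theta$, and with the same limit.
\end{theorem}

\begin{pf}
Equations~\eqref{eq:cs}--\eqref{eq:diss} apply to the product chain. Since $(F-F')\ln(F/F')\ge2(F-F')^2/(F+F')$, we have $H(W)\ge2\int_0^\infty S\,dt$. By~\eqref{eq:cs} and the inequality of arithmetic and geometric means, $S-t^2\dot K/4\ge tK$. Equivalently,
\[
2S\ge tK+\tfrac12\tfrac d{dt}(t^2K).
\]
By~\eqref{eq:int} and the Cauchy--Schwarz inequality, $t^2K(t)\le\int_0^tS$, which tends to zero with $t$. Integration gives $\int_0^\infty tK\,dt\le H(W)$.

For a code, the normalized functions $K_n/n$ are nonincreasing and are bounded by the Fisher information of one sample. A subsequence thus converges pointwise to a nonincreasing $K_\infty$, and $\int tK_\infty\,dt\le R_X$ by Fatou's lemma. The hypothesis of Lemma~\ref{lem:vt} holds with $U=1/K_\infty$ at every continuity point of $K_\infty$. Hence $V\ge1/K_\infty$ a.e. Together with symmetry, this proves the integral bound and the converse part of Theorem~\ref{thm:log}.

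For achievability, fix a letter $x_0$ and replace each observation by its indicator of $x_0$. By reversibility, the difference of the two indicators equals $\pm1$ with probability $\vartheta(t)/2$ each. The spectral decomposition of $\mathcal L$ gives
\[
\vartheta(t)=\sum_jb_j(1-e^{-\lambda_jt})<2\pi(x_0)(1-\pi(x_0))\le\tfrac12,\qquad b_j,\lambda_j>0 .
\]
Lemma~\ref{lem:layers} uses only the law of this difference, so it applies to $\vartheta$. We project the estimate onto $[0,\vartheta(1)]$ and invert $\vartheta$. The relative precision is multiplied by $(t\vartheta'/\vartheta)^2$. This factor is bounded below on $(0,1/2)$ and tends to $1$ as $t\to0$.

Also, $\vartheta(t)/t$ lies between positive constants on $(0,1/2)$. The layers in the proof of Theorem~\ref{thm:log} therefore still work, with a modified $\beta_\Gamma$ that tends to $1/2$. We multiply $\alpha_1$ by a constant and the other $\alpha_j$ by $1+o(1)$. This adds $O(1/N)$ to the limit of the normalized rate.
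\end{pf}

\subsection{Estimating Hamming Distance}

Now let $x,y\in\{0,1\}^n$ be arbitrary strings at Hamming distance $D$, and allow shared randomness. Terminal $A$ knows $x$ and sends one prefix-free message to terminal $B$, which knows $y$ and outputs $\hat D$. Let $k(n,\epsilon)$ be the least worst-case expected message length, in bits, subject to
\[
\E(\hat D-D)^2\le\epsilon^2D^2\quad\text{for all }x,y .
\]

\begin{theorem}\label{thm:ams}
Let $0<\epsilon<1$, $\epsilon^2n\ge2$ and $d=\lceil2(\epsilon^{-2}-1)\rceil$. Then
\[
(\epsilon^{-2}-1)\log_2(\epsilon^2n)-44\,\epsilon^{-2}\ \le\ k(n,\epsilon)\ \le\ \frac d2\log_2\frac nd+4d .
\]
In particular, if $\epsilon^2=2/(d+2)$, then $k(n,\epsilon)=\frac d2\log_2(n/d)+O(d)$, with an absolute implied constant.
\end{theorem}

\begin{pf}
\textbf{Achievability:} We use the sketch of~\cite{ams} in its hashed form~\cite{tz}. Each coordinate independently receives a uniform sign and a uniform bucket among $d$. Let $S_j(x)$ be the signed sum of the coordinates of $x$ in bucket $j$. Then $\tilde D=\sum_j(S_j(x)-S_j(y))^2$ has mean $D$ and variance $2D(D-1)/d$. Hence $\hat D=d\tilde D/(d+2)$ has mean square error at most $2D^2/(d+2)\le\epsilon^2D^2$.

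Let $m=\lceil\frac12\log_2(n/d)\rceil$. For each $j$, send the sign of $S_j(x)$, the $m$ low bits of $|S_j(x)|$, and the remaining quotient in unary. Since $\E S_j(x)^2\le n/d$, this takes at most $m+3$ bits on average.

\noindent\textbf{Converse:} We may assume that $0\le\hat D\le n$ and that all randomness is shared. Run the protocol on the sources of Section~\ref{sec:form}. Let $J$ be the Fisher information of the message, $Y^n$ and the random seed. It is the average of the Fisher informations for fixed seeds. Averaging~\eqref{eq:finitearea} over the seed gives
\begin{equation}\label{eq:k}
k\ln2\ge\int_a^{1/2}\omega(\theta)\,\theta^2J(\theta)\,\frac{d\theta}\theta,\qquad \omega=(1-\theta)(1-2\theta),\quad a=\frac1{\epsilon^2n},
\end{equation}
where $k$ is the cost of the protocol.

Put $\hat\theta=\hat D/n$, $b=\E_\theta\hat\theta/\theta-1$ and $\sigma^2=\E_\theta(\hat\theta/\theta-1)^2$. For $\theta\ge a$, let $\zeta=\sqrt{a/\theta}\le1$. Since $D$ is binomial, the triangle inequality gives
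\[
\sigma\le\epsilon+\frac2{\sqrt{n\theta}}=\epsilon(1+2\zeta).
\]
Hence $\sigma^2\le\epsilon^2(1+8\zeta)$ and $|b|\le3$. As in~\cite{hl}, we use the Cram\'er--Rao inequality with bias:
\[
(1+b+\theta b')^2\le\theta^2J\,(\sigma^2-b^2).
\]
With $\lambda=\epsilon^{-2}$, the inequality of arithmetic and geometric means gives
\[
\theta^2J\ge2\lambda(1+b+\theta b')-\lambda^2(\sigma^2-b^2)\ge\lambda-1-8\lambda\zeta+2\lambda\theta b' ,
\]
where we used $2\lambda b+\lambda^2b^2\ge-1$. Next,
\[
\int_a^{1/2}\omega\,\frac{d\theta}\theta\ge\ln\frac1a-2.2,\qquad
\int_a^{1/2}\omega\zeta\,\frac{d\theta}\theta\le2,\qquad
\int_a^{1/2}\omega\,b'\,d\theta\ge-6 .
\]
The last bound follows by parts, since $\omega$ decreases from at most $1$ to $0$. Substituting in~\eqref{eq:k} gives $k\ln2\ge(\lambda-1)\ln(\epsilon^2n)-30.2\lambda$, and $30.2/\ln2<44$.
\end{pf}

The lower bound also applies to the memory of any one-pass algorithm that estimates the second frequency moment of a stream with deletions to this accuracy. Terminal $A$ inserts $x$, and terminal $B$ deletes $y$.

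\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the efficiency $\theta(1-\theta)/V(\theta)$ for four curves from Theorem~\ref{thm:exact}, each with minimum rate $1/4$ bit. The first three use this rate at both terminals, and the last leaves $Y^n$ uncompressed. The entries are computed from~\eqref{eq:curve} and~\eqref{eq:rate}. Each curve is the best of the four in one column. By Theorem~\ref{thm:exact}, no code of the same rate uniformly improves on any of them.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c|c}
Curve & $\theta_0$ & $\theta=0.01$ & $0.05$ & $0.10$ & $0.25$\\ \hline\hline
$\ell=1,\ \gamma=1$ (El Gamal--Lai) & 0.042 & 1 & 0 & 0 & 0\\
$\ell=2,\ \gamma=1$ & 0.058 & 0.98 & 0.90 & 0 & 0\\
$\ell=4,\ \gamma=1$ & 0.5 & 0.94 & 0.71 & 0.45 & 0.05\\
$\ell=1,\ \gamma\approx0.571$ (Han--Amari) & 0.5 & 0.33 & 0.33 & 0.33 & 0.33
\end{tabular}
\caption{Efficiency relative to the centralized estimator at rate $1/4$ bit.}
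\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

We have shown that the precisions of a distributed estimator at different parameter values draw on a single rate budget. The resulting law is exact for the curves of Theorem~\ref{thm:exact}, is asymptotically exact for relative error in every finite reversible family, and fixes the leading constant for sketching Hamming distance in mean square. For a general curve at a general rate, we have determined the region only within a factor of $2$ in variance, or $16$ when both sources are compressed. Closing these gaps remains open, as does the sharp sketching constant under a failure-probability criterion.

\end{document}
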